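# Global Convergence and Universality of Iterative Proximal Minimization for Saddle Points with Fixed Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searches for transition states usually start near a local minimum, whereas the convergence theory of eigenvector-following methods starts where the Hessian already has the target index. We study the iterative proximal minimization (IPM) of Gu, Zhang, Zhang and Zhou, and its continuous limit, outside this region. If the ranges of the $k$-th and $(k+1)$-th Hessian eigenvalues are disjoint on a compact set, the continuous dynamics is a gradient flow there. With a large penalty, every IPM sequence of a Morse potential that stays in the set converges to an index-$k$ saddle point, even if it starts at a minimum. Our main result is that an arbitrarily small overlap of the two ranges allows arbitrary dynamics. Every flow without equilibria on a closed manifold occurs as an attractor of the gentlest ascent dynamics of a double-well potential whose lowest Hessian eigenvalue is simple everywhere. Two copies of this attractor lie in a strongly convex part of one well, and they trap every IPM sequence with a large penalty that starts near its minimum.

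## 1. Introduction

The rates and mechanisms of rare events in chemistry and materials science are governed by transition states, the saddle points of Morse index one of a potential $V$. Many numerical methods locate them by climbing along the lowest eigenvector of the Hessian and descending in the other directions. Examples are the dimer method [7], the gentlest ascent dynamics [4], its high-index version [17] and the iterative minimization formulation [5]. Gu, Zhang, Zhang and Zhou [6] added a superquadratic proximal term to the last of these. They identified the fixed points of the resulting IPM scheme with saddle points, and asked why such methods fail to converge from poor initial guesses.

Most convergence results are local, including recent ones for cubically regularized and trust-region variants [2, 8]. The convergence estimate in [6] assumes that the IPM map is a contraction. Levitt and Ortner [9] proved convergence of the idealized gentlest ascent dynamics on bounded components of sublevel sets of $|\nabla V|$ that lie in the index-1 region. Su, Zhang and Zhao [14] gave a globally convergent proximal method for potentials whose Hessian is uniformly nondegenerate everywhere. These results do not cover the passage from a minimum to a saddle point, during which the index must change. On the negative side, [9] constructs wells that the dynamics cannot leave and quasi-periodic orbits near crossings of the two lowest eigenvalues.

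This leaves open what happens when the subproblems are solved exactly and the eigenvalues never cross. The question is natural for Allen–Cahn energies, whose lowest eigenvalue is always simple. We show that the answer depends on the *bands*, by which we mean the ranges of the eigenvalues as the point varies.

- If the bands are separated, the dynamics is a gradient flow. IPM then has no exceptional initial points, and its subproblems need not be convex (Theorem 2).
- If the bands overlap, however slightly, the dynamics can contain any flow without equilibria as an attractor. This can occur without any eigenvalue crossing, and the attractor can capture the searches that start at the minimum (Theorem 6).

Our merit function extends the function $|\nabla V|^2$ of [9]. Merit functions involving both $V$ and $\nabla V$ appear for other algorithms in [3, 14], and the descent estimate is modeled on cubic regularization [12]. The universality question follows Smale [13] and Tao [15], and the use of Nash's embedding theorem is taken from [15]. The additional difficulty here is that the vector field depends on an eigenvector of the Hessian, which must be prescribed along the attractor and remain well defined on the whole space.

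Section 2 reviews IPM. Section 3 proves global convergence, Section 4 proves universality, and Section 5 concludes.

## 2. Background

### 2.1. Saddle Point and Morse Index

Throughout, $V\in C^3(\mathbb R^d)$ has a bounded Hessian, and $1\le k<d$.

**Notations:**

1. $g=\nabla V$, $H=\nabla^2V$, and $N=\frac12|g|^2$, with $|\cdot|$ the Euclidean norm.
2. $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $H$. An index-$k$ saddle point is a critical point with $\lambda_k<0<\lambda_{k+1}$.
3. Where $\lambda_k<\lambda_{k+1}$, $\Pi$ is the spectral projection for the $k$ lowest eigenvalues.
4. $R=I-(\alpha+\beta)\Pi$, where $\alpha,\beta$ are fixed and $\alpha+\beta>1$.

### 2.2. Review of Iterative Proximal Minimization

The auxiliary function of [5, 6] is
$$
W(y;x)=(1-\alpha)V(y)+\alpha V\big(y-\Pi(x)(y-x)\big)-\beta V\big(x+\Pi(x)(y-x)\big).
$$
At $y=x$ its gradient is $Rg$ and its Hessian is $RH$. We use a Euclidean power as the penalty, so that an IPM sequence satisfies
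$$
x^{t+1}\in\operatorname*{argmin}_{y\in\mathbb R^d}\ W(y;x^t)+\rho|y-x^t|^b,\qquad b>2. \tag{2.1}
$$
Any global minimizer may be chosen. The associated *saddle dynamics* is
$$
\dot x=F(x):=-R(x)g(x). \tag{2.2}
$$
For $k=1$ and $\alpha+\beta=2$, this is the gentlest ascent dynamics with exact eigenvectors.

In the estimates below, constants do not depend on $\rho$ unless this is indicated.

**Lemma 1.** *Let $K$ be compact, with $\lambda_k<\lambda_{k+1}$ on $K$, and let $\rho$ be large. If $x+p$ is an IPM successor of $x\in K$ and $\tau=b\rho|p|^{b-2}$, then*
$$
|p|\le C\rho^{-1/(b-1)},\qquad Rg+(RH+\tau I)p=O(|p|^2),\qquad RH+\tau I\succeq-C|p|I, \tag{2.3}
$$
*where $R,g,H$ are evaluated at $x$.*

*Proof.* Comparison with $y=x$ gives $\rho|p|^b\le C(|p|+|p|^2)$, which implies the first bound. The second is the Taylor expansion of the optimality condition $\nabla W(x+p;x)=-\tau p$.

If $p=0$, the third bound is the second-order necessary condition. Otherwise, take a unit vector $e$ with $\langle e,p\rangle\ne0$, and put $p'=p-2\langle p,e\rangle e$. Since $|p'|=|p|$,
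$$
0\le W(x+p';x)-W(x+p;x)=\tfrac12|p'-p|^2\big(\tau+\langle RHe,e\rangle+O(|p|)\big).
$$
These vectors $e$ are dense in the unit sphere. ∎

## 3. Global Convergence under Band Separation

### 3.1. Band Separation

**Assumption 1 (Band separation).** The set $K\subset\mathbb R^d$ is compact, and $\lambda_k(x)<\lambda_{k+1}(y)$ whenever $x,y\in K$ satisfy $V(x)=V(y)$ and $|g(x)|=|g(y)|$.

**Remark 1.** The assumption holds if there is a constant $s$ such that
$$
\lambda_k<s<\lambda_{k+1}\quad\text{on }K. \tag{3.1}
$$
For $s=0$, this says that $K$ lies in the index-$k$ region. For $s>0$, the set $K$ may contain local minima.

**Theorem 2.** *Under Assumption 1 there is a function $\Phi\in C^2(\mathbb R^d)$ with the following properties. Under (3.1), one can take $\Phi=\frac12|g|^2-sV$.*

1. *On $K$, the field $F$ is the negative gradient of $\Phi$ in a Riemannian metric.*
2. *If the critical points in $K$ are nondegenerate and $\rho$ is large, every IPM sequence that stays in $K$ converges to an index-$k$ saddle point.*
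3. *Let $b=3$, with no nondegeneracy assumption. For each large $\rho$ there is $C_\rho$ such that, for $0<\epsilon<1$, every IPM sequence that stays in $K$ for $C_\rho\epsilon^{-3/2}$ steps contains a point with*
$$|g|\le\epsilon,\qquad\lambda_k\le\sqrt\epsilon,\qquad\lambda_{k+1}\ge-\sqrt\epsilon.$$
4. *In the setting of (2) or (3), if $x^0\in K$ and $\Phi(x^0)<\min_{\partial K}\Phi$, the sequence stays in $K$ for all large $\rho$.*

The proof uses two lemmas.

**Lemma 3.** *There are smooth functions $s,\Theta$ on $\mathbb R^2$ such that $\lambda_k<s(V,N)<\lambda_{k+1}$ on $K$, $\partial_2\Theta>0$, and $\partial_1\Theta=-s\,\partial_2\Theta$.*

*Proof.* Each fiber of the map $(V,N):K\to\mathbb R^2$ is compact. Hence some constant strictly separates $\lambda_k$ from $\lambda_{k+1}$ on that fiber and on all nearby fibers. A partition of unity combines these constants into a compactly supported function $s$.

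Let $\Theta(a_0,n_0)$ be the value at $a=0$ of the solution of $dn/da=s(a,n)$ through $(a_0,n_0)$. It is constant along solutions, and the variational equation gives $\partial_2\Theta>0$. ∎

Put $\Phi=\Theta(V,N)$. Under (3.1), we use the constant $s$ and $\Theta(a,n)=n-sa$. On $K$, the matrix
$$
A=(H-sI)R^{-1}
$$
is symmetric, commutes with $H$ and $R$, and is uniformly positive definite. Indeed, both factors are negative on the range of $\Pi$ and positive on its kernel.

**Lemma 4.** *Let $m=\max\{\lambda_{\min}(RH),0\}$. For large $\rho$, every IPM step from $x\in K$ satisfies*
$$
\Phi(x+p)-\Phi(x)\le-c(m+\tau)|p|^2+C|p|^3 \tag{3.2}
$$
*with $c>0$.*

*Proof.* The increments of $N$ and $V$ are
$$
\Delta N=\langle Hp,g+\tfrac12Hp\rangle+O(|g||p|^2+|p|^3),\qquad
\Delta V=\langle p,g+\tfrac12Hp\rangle+O(|p|^3).
$$
Their squares are $O(|g||p|^2+|p|^3)$. Also, (2.3) gives $|g|\le C(1+\tau)|p|$. Therefore
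$$
\begin{aligned}
\Delta\Phi&=\partial_2\Theta\,\langle Ap,Rg+\tfrac12RHp\rangle+O\big((1+\tau)|p|^3\big)\\
&=-\tfrac12\partial_2\Theta\,\langle Ap,(RH+2\tau I)p\rangle+O\big((1+\tau)|p|^3\big).
\end{aligned}
$$
By (2.3), $RH+2\tau I\succeq(m+\tau-C|p|)I$, and this matrix commutes with $A$. The error $O(\tau|p|^3)$ is absorbed when $\rho$ is large. ∎

**Proof of Theorem 2.**

*Statement (1).* We have $\nabla\Phi=\partial_2\Theta\,(H-sI)g=-\partial_2\Theta\,AF$. The metric is $\partial_2\Theta\,A$.

*Statement (2).* By compactness and nondegeneracy, there is $c_0>0$ such that all eigenvalues of $RH$ have modulus at least $2c_0$ at points of $K$ with $|g|\le c_0$. Suppose that $\tau\le c_0$ and $\rho$ is large. Then (2.3) gives $|g|\le c_0$ and $\lambda_{\min}(RH)>-2c_0$, so $m\ge2c_0$. Thus $m+\tau\ge c_0$ at every step, and (3.2) gives $\Delta\Phi\le-c'|p|^2$.

For a sequence in $K$, the steps therefore tend to zero. By (2.3), every accumulation point has $g=0$ and $RH\succeq0$, so it is an index-$k$ saddle point. There are finitely many of these in $K$. Since the steps tend to zero, the sequence converges to one of them.

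*Statement (3).* Here $\tau=3\rho|p|$, so $\Delta\Phi\le-c\rho|p|^3$ for large $\rho$. Among $T$ steps in $K$, one has $|p|\le C(\rho T)^{-1/3}$. At its endpoint, (2.3) and Taylor's theorem give $|g|\le C\rho|p|^2$, $\lambda_k\le C\rho|p|$ and $\lambda_{k+1}\ge-C\rho|p|$.

*Statement (4).* The function $\Phi$ does not increase while the sequence is in $K$. A step from $x\in K$ that leaves $K$ crosses $\partial K$, so $\Phi(x)\ge\min_{\partial K}\Phi-C|p|$. This is impossible for large $\rho$. ∎

### 3.2. Convergence from Every Initial Point

The following class has a spectral gap of the kind used in saddle point reduction [1].

**Corollary 5.** *Let $V(x)=\frac12\langle Lx,x\rangle+U(x)$ have nondegenerate critical points. Assume that $L$ is symmetric with ordered eigenvalues satisfying $l_k<0<l_{k+1}$, that $\nabla U$ is bounded, and that*
$$
a_-I\preceq\nabla^2U\preceq a_+I,\qquad a_+-a_-<l_{k+1}-l_k.
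$$
*Then, for every $x^0\in\mathbb R^d$ and all large $\rho$, IPM converges to an index-$k$ saddle point.*

*Proof.* Any $s\in(l_k+a_+,l_{k+1}+a_-)$ satisfies (3.1) on $\mathbb R^d$. Boundedness of $\nabla U$ forces $a_-\le0\le a_+$, so $L(L-sI)\succ0$. Hence $\Phi=\frac12\langle L(L-sI)x,x\rangle+O(1+|x|)$ is coercive. Apply Theorem 2 on a large ball. ∎

Such a potential can have arbitrarily many local minima, and each is an admissible initial point.

## 4. Universality without Band Separation

In this section $\alpha+\beta=2$, and $k=1$ until Section 4.5. For a map $\iota$, we write $X\iota$ for its derivative along a vector field $X$.

**Theorem 6.** *Let $X$ be a smooth, nowhere vanishing vector field on a closed connected manifold $M$, and let $0<\epsilon<1$. There are a dimension $d$, a coercive $V\in C^\infty(\mathbb R^d)$ with bounded Hessian, and an embedding $\iota:M\to\mathbb R^d$ with the following properties. Write $\mathcal A=\iota(M)\cup(-\iota(M))$.*

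1. *$V$ has exactly three critical points, all nondegenerate: a minimum at $0$, a second minimum, and an index-1 saddle point.*
2. *On $\mathbb R^d$,*
$$\inf(\lambda_2-\lambda_1)>0,\qquad\sup\lambda_1\le1+\epsilon,\qquad\inf\lambda_2\ge1-\epsilon.$$
*Moreover, $\|H-I\|\le\epsilon$ on a ball containing $0$ and $\mathcal A$.*
3. *The manifolds $\pm\iota(M)$ are disjoint, normally hyperbolic attractors of (2.2), and $F(\pm\iota)=\pm c\,X\iota$ for a constant $c>0$.*
4. *There is a neighborhood $\mathcal U$ of $0$ from which every trajectory of (2.2) approaches $\mathcal A$, except those on the local stable hypersurface of $0$.*
5. *For every $b>2$, every neighborhood $\mathcal N$ of $\mathcal A$, and all large $\rho$, every IPM sequence starting in $\mathcal U$ eventually stays in $\mathcal N$.*

**Remark 2.** If $X$ is a transitive Anosov flow, then $\iota(M)$ is a chaotic hyperbolic attractor. By structural stability, such an attractor persists under perturbations of $V$ that are $C^3$-small near it, so it also occurs for polynomial potentials. One may also take for $X$ the suspension flow in [15] that simulates a universal Turing machine.

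**Remark 3.** Some restriction on the zeros of $X$ is necessary. Near a zero with $\lambda_1<\lambda_2$, the field $F$ is a gradient by Theorem 2, so it cannot contain a focus. Every flow on $M$, with or without zeros, is a factor of a flow without zeros on $M\times S^1$.

We construct $V$ as a perturbation $\frac12|z|^2+\eta\psi(z)$ of a quadratic well. Where the lowest eigenvalue of $\nabla^2\psi$ is simple, with unit eigenvector $v$, put
$$
F_\eta[\psi](z)=-(I-2vv^\top)\big(z+\eta\nabla\psi(z)\big).
$$
For $\eta>0$, this is the field (2.2) of the perturbed well. It also makes sense at $\eta=0$.

The proof has three parts. We realize the flow on a submanifold, connect the submanifold to the origin, and extend the potential without creating eigenvalue crossings.

### 4.1. Embedding the Flow

We use Nash's theorem: every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space [11].

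**Lemma 7.** *Let $X$ be a nowhere vanishing field on a closed manifold $M$. There are an embedding $\iota:M\to\mathbb R^m$ of codimension at least two, whose first coordinate is a positive constant, and functions $\psi_\eta$ near $\iota(M)$, jointly smooth for $\eta$ near $0$, such that:*

1. *On $\iota(M)$, the lowest eigenvalue of $\nabla^2\psi_\eta$ is simple, and its eigenvector is not tangent to $\iota(M)$.*
2. *$F_\eta[\psi_\eta](\iota)=X\iota$.*
3. *The linearized flow of $F_0[\psi_0]$ contracts the normal bundle at exponential rate at least $1$.*

*Proof.* **Step 1: a one-form that is positive along $X$.** Let $n=\dim M$. Consider polynomials $N_1$ of degree at most $n+1$ in the coordinates of an embedding of $M$. At each point, the equations
$$XN_1=X^2N_1=\dots=X^{n+1}N_1=0$$
are $n+1$ independent linear conditions. This is seen from the powers of an affine function that vanishes at the point and has nonzero derivative along $X$. By Sard's theorem, some $N_1$ satisfies these equations at no point.

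The function $q=(XN_1)^2$ then vanishes identically on no orbit segment. Let $\phi_t$ be the flow of $X$, and put
$$
f=\int_0^1\!\!\int_0^tq\circ\phi_r\,dr\,dt,\qquad\omega=(XN_1)\,dN_1+df.
$$
Then $\omega(X)=\int_0^1q\circ\phi_t\,dt>0$.

For small $\theta>0$, set $N=\frac12+\theta N_1$ and $\ell=XN_1/\theta$, so that $\omega=\ell\,dN+df$. Fix a positive semidefinite form $P_*$ on $TM$ with kernel $\mathbb RX$. For small $\eta$, define
$$
\omega_\eta=\omega+\eta\ell\,df,\qquad P_\eta=\frac{\omega_\eta\otimes\omega_\eta}{\omega_\eta(X)}+P_*.
$$
Then $P_\eta$ is a Riemannian metric with $P_\eta(X,\cdot)=\omega_\eta$, and $P_0$ does not depend on $\theta$.

Fix a metric $G_1$ with $G_1(X,X)=1$, and put $G=2NG_1$ and $\xi=G(X,\cdot)$. Choose $\theta$ so small that $N>0$ and
$$
G-(d\sqrt{2N})^2\succ0,\qquad P_0^{-1}(\xi,\xi+dN)>0. \tag{4.1}
$$

**Step 2: the embedding.** Let $j_1$ consist of the monomials of degrees one and two in the coordinates of an embedding of $M$. In every chart, the vectors $\partial_aj_1$ and $\partial_a\partial_bj_1$, $a\le b$, are linearly independent.

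For small $\kappa>0$, put $r=(2N-\kappa^2-\kappa^2|j_1|^2)^{1/2}$. By (4.1),
$$r^{-2}\big(G-\kappa^2dj_1^2-dr^2\big)$$
is a metric. It is induced by a map $j_2$ into a unit sphere: compose a Nash embedding in some $\mathbb R^l$ with the isometric immersion $x\mapsto l^{-1/2}(\cos\sqrt l\,x_i,\sin\sqrt l\,x_i)_{i\le l}$.

The embedding $\iota=(\kappa,\kappa j_1,rj_2)$ induces $G$ and satisfies
$$|\iota|^2=|X\iota|^2=2N.$$
The vectors $\iota,\partial_a\iota,\partial_a\partial_b\iota$, $a\le b$, are linearly independent.

**Step 3: the gradient.** We seek $h:M\to\mathbb R^m$ with
$$
\langle h,d\iota\rangle=df,\qquad\langle dh,d\iota\rangle=\ell G+P_\eta,\qquad2\langle h,\iota\rangle+\eta|h|^2=0. \tag{4.2}
$$
Given the first equation, the second is equivalent to
$$\langle h,\partial_a\partial_b\iota\rangle=\partial_a\partial_bf-(\ell G+P_\eta)_{ab}.$$
So the first two equations are pointwise linear conditions. They have a unique solution $h^0$ in the span of the first and second derivatives of $\iota$.

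Let $\iota^\perp\ne0$ be the component of $\iota$ orthogonal to this span, and put $h=h^0+t\iota^\perp$. At $\eta=0$, the third equation is linear in $t$ with nonzero coefficient. The implicit function theorem gives a solution that is smooth in the point and in $\eta$.

Set $g=\iota+\eta h$ and $u=g+X\iota$. Since $|g|=|\iota|=|X\iota|$, we have $|u|^2=2\langle g,u\rangle$. For small $\eta$, the first coordinate of $u$ is nonzero, so $u$ is not tangent to $\iota(M)$. With $v=u/|u|$,
$$
-(I-2vv^\top)g=u-g=X\iota. \tag{4.3}
$$

**Step 4: the Hessian.** Let $E=dh-\ell\,d\iota$, so that $E^\top d\iota=P_\eta$. Differentiating the last equation of (4.2) gives $\langle dh,g\rangle=-df$. Hence
$$
\langle E,g\rangle=-df-\ell(dN+\eta\,df)=-\omega_\eta,\qquad\langle E,X\iota\rangle=\omega_\eta,
$$
and therefore $E^\top u=0$.

Let $Z$ be the orthogonal projection onto the orthogonal complement of $d\iota(TM)\oplus\mathbb Ru$. For $\Lambda>0$, put
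$$
S=\ell I+EP_\eta^{-1}E^\top+\Lambda Z. \tag{4.4}
$$
Then $S\,d\iota=dh$. Moreover, $S-\ell I$ is positive semidefinite with kernel $\mathbb Ru$.

For a small normal vector $\nu$ at $\iota(p)$ and a constant $\mu>0$, define
$$
\psi_\eta(\iota(p)+\nu)=f+\langle h,\nu\rangle+\tfrac12\langle S\nu,\nu\rangle+\tfrac\mu2\langle v,\nu\rangle|\nu|^2, \tag{4.5}
$$
with coefficients evaluated at $p$. Since $df=\langle h,d\iota\rangle$ and $dh=S\,d\iota$, this function has gradient $h$ and Hessian $S$ on $\iota(M)$. Together with (4.3), this proves (1) and (2).

**Step 5: attraction.** Take $\eta=0$. Let $Q$ be the pseudoinverse of $S-\ell I$, and let $v^\perp\ne0$ be the normal component of $v$. Put
$$D=|v^\perp|^2I+2v^\perp(v^\perp)^\top,$$
a positive definite operator on the normal space.

The third derivative of the last term of (4.5), contracted with $v$, is $\mu D$ on the normal space and zero on tangent vectors. That term therefore contributes $-\mu QD\nu$ to the derivative of the eigenvector in a normal direction $\nu$. Since $F_0=-z+2\langle z,v\rangle v$, the linearized normal flow satisfies
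$$
\frac d{dt}\,\tfrac12\langle D\nu,\nu\rangle=-2\mu\,a(D\nu)+O(|\nu|^2),\qquad
a(\varphi):=\langle\iota,Q\varphi\rangle\langle v,\varphi\rangle+c\langle\varphi,Q\varphi\rangle. \tag{4.6}
$$
Here $c=\langle\iota,v\rangle=|u|/2>0$, and the error is independent of $\mu$. It suffices to make $a$ positive definite on normal vectors.

The map $z\mapsto(P_0^{-1}E^\top z,Zz)$ identifies $\mathbb R^m/\mathbb Rv$ with $TM\oplus\operatorname{ran}Z$. It sends $d\iota(Y)$ to $(Y,0)$, and turns the form $S-\ell I$ into $P_0\oplus\Lambda I$. Passing to the dual form gives
$$
\langle\varphi,Q\varphi'\rangle=P_0^{-1}(\varphi^\flat,\varphi'^\flat)+\Lambda^{-1}\langle J\varphi,J\varphi'\rangle,\qquad
\varphi^\flat:=\langle\varphi-\langle\varphi,v\rangle v,d\iota\rangle.
$$
The linear map $J$ does not depend on $\Lambda$, and $\varphi^\flat$ and $J\varphi$ vanish together only when $\varphi\in\mathbb Rv$.

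Let $\zeta=\langle v,d\iota\rangle$, so that $2c\zeta=\xi+dN$. We have $\iota^\flat=dN-c\zeta$, and $\varphi^\flat=-\langle\varphi,v\rangle\zeta$ for normal $\varphi$. Consequently,
$$
a(\varphi)=\langle\varphi,v\rangle^2P_0^{-1}(\xi,\zeta)+\Lambda^{-1}\big(\langle J\iota,J\varphi\rangle\langle\varphi,v\rangle+c|J\varphi|^2\big).
$$
By (4.1), $P_0^{-1}(\xi,\zeta)>0$. Young's inequality now shows that $a$ is positive definite for large $\Lambda$. Taking $\mu$ large in (4.6) proves (3). ∎

### 4.2. Connecting the Minimum to the Attractor

Let $M,X$ be as in Theorem 6. Multiply $X$ by a small constant so that its flow satisfies $\|D\phi_t\|\le Ce^{|t|/2}$. Apply Lemma 7 to the field $(X,-\sin\vartheta\,\partial_\vartheta)$ on $M\times S^1$, and put
$$
M_0=\iota(M\times\{0\}),\qquad M_1=\iota(M\times[-1,1]).
$$
Every trajectory in $M_1$ stays in $M_1$ and approaches $M_0$.

**Lemma 8.** *There are a compact set $K\supset\{0\}\cup M_1\cup(-M_1)$ and a smooth even function $\psi$ near $K$ such that:*

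1. *$\psi-\psi_0$ is constant near $M_1$, and $\psi=-\frac12z_1^2+z_1^3z_2$ near $0$.*
2. *Near $K$, the lowest eigenvalue of $\nabla^2\psi$ is simple. It has a smooth unit eigenvector field $v$, whose flow $\phi^v_t$ satisfies $\phi^v_t(K)\cap K=\emptyset$ for all small $t\ne0$.*
3. *The two unstable trajectories of the origin for $F_0[\psi]$ lie in $K$ and approach $M_0$ and $-M_0$.*

*Proof.* **Near the origin.** Use the formula in (1). The linearization of $F_0[\psi]$ is $-I+2e_1e_1^\top$. In the invariant $(z_1,z_2)$-plane, the eigenvector $v$ has slope $-3z_1^2(1+O(|z|^2))$. To leading order, $\dot z_1=z_1$ and $\dot z_2=-z_2-6z_1^3$, so the unstable curve is
$$z_2=-\tfrac32z_1^3+O(z_1^5).$$
Along it, the slopes of $z$, $v$ and $\dot z$ are $-\frac32z_1^2$, $-3z_1^2$ and $-\frac92z_1^2$ to leading order. Thus these three vectors are pairwise nonparallel for small $z_1\ne0$. The slope of $v$ exceeds that of the curve on both sides of the origin, so a short integral curve of $v$ meets the unstable curve at most once.

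**Prescribing a trajectory.** Consider an embedded arc $z(t)$ with $\dot z$ nowhere parallel to $z$, parametrized so that $|\dot z|=|z|$. Put $u=z+\dot z$, so that $\langle u,\dot z\rangle>0$. Let $n\ne0$ be the component of $u$ orthogonal to $\dot z$. The arc is a trajectory if $u$ spans the lowest eigenspace of $\nabla^2\psi$ along it.

Given a proposed gradient $h(t)$, set
$$
\ell=\frac{\langle\dot h,u\rangle}{\langle\dot z,u\rangle},\qquad E=\dot h-\ell\dot z,\qquad
P=\langle E,\dot z\rangle=-\frac{|\dot z|^2}{\langle u,\dot z\rangle}\langle\dot h,n\rangle.
$$
Call a symmetric matrix $S$ admissible if $S\dot z=\dot h$ and $u$ spans its lowest eigenspace. The lowest eigenvalue must then be $\ell$, so the admissible matrices form a convex set. They exist exactly when
$$
\langle\dot h,n\rangle<0. \tag{4.7}
$$
Necessity follows from $P=\langle(S-\ell I)\dot z,\dot z\rangle>0$, and sufficiency from formula (4.4).

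**The connection.** Take a short initial piece of the unstable curve in $\{z_1>0\}$, and a short piece of trajectory in $\iota(M\times S^1)$ that ends on $\partial M_1$. Join them by an embedded arc in $\{z_1>0\}$ that continues both smoothly and otherwise avoids them and $M_1$. Since $m\ge3$ and $M_1$ has codimension at least two, we can choose the arc generically. Then $\dot z$ is nowhere parallel to $z$, and the direction of $n$ is not constant on its middle part.

Near the two ends, $h$ is already given and satisfies (4.7). Consider all smooth extensions of $\dot h$ to the middle part that satisfy (4.7). Their integrals form a nonempty convex subset of $\mathbb R^m$.

This set lies in no half-space. Indeed, for any $e\ne0$ there is a middle point where $e$ is not a positive multiple of $n$. Some vector $w$ then has $\langle w,n\rangle<0<\langle w,e\rangle$ near that point, and we may add to $\dot h$ an arbitrarily large bump function times $w$. Hence the set is all of $\mathbb R^m$, and we can choose $h$ to match at both ends.

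Choose admissible matrices $S(t)$ by a partition of unity, again matching at the ends. Integrate $\dot f=\langle h,\dot z\rangle$, and add a constant to $\psi_0$ so that the values match. Formula (4.5), without its cubic term, realizes these data near the arc. Patch this function to the given ones by cutoffs. This preserves the values, gradients and Hessians on the curve, because they agree on the overlaps.

Let $K_+$ be the union of $0$, the whole connecting curve and $M_1$. Put $K=K_+\cup(-K_+)$, and extend $\psi$ evenly. This proves (1) and (3).

On $K\setminus\{0\}$, orient $v$ by $z_1\langle z,v\rangle>0$. This orientation extends to $v(0)=e_1$ and then to a neighborhood of $K$. Near any point other than $0$, the set $K$ lies in a submanifold to which $v$ is not tangent. Together with the computation at $0$ and compactness, this proves (2). ∎

### 4.3. Removing Eigenvalue Crossings

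An arbitrary extension of $\psi$ may have eigenvalue crossings. We avoid them by turning the lowest eigenvector into one additional coordinate direction.

**Lemma 9.** *Let $K\subset\mathbb R^m$ and $\psi$ satisfy statement (2) of Lemma 8. After extending $\psi$ from a neighborhood of $K$ with compact support, put $C_0=1+\sup\|\nabla^2\psi\|$. There is $\Psi\in C^\infty(\mathbb R^m\times\mathbb R)$ with bounded Hessian such that:*

1. *$\Psi(z,y)=\psi(z)+\frac12C_0y^2$ near $K\times\{0\}$.*
2. *$\Psi(z,y)=\psi_\pm(z)-\frac12C_0y^2$ for $\pm y\ge1$, where $\|\nabla^2\psi_\pm\|\le C_0-\frac12$.*
3. *The gap between the two lowest eigenvalues of $\nabla^2\Psi$ is bounded below on $\mathbb R^{m+1}$ by a positive constant.*

*Proof.* **Two auxiliary functions.** Extend $v$ to a compactly supported field. Choose $t_0>0$ with $\phi_t^v(K)\cap K=\emptyset$ for $0<|t|\le2t_0$. Choose a neighborhood $U$ of $K$ on which $v$ spans the lowest eigenspace and for which $\phi^v_{\pm t_0}(U)\cap U=\emptyset$.

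Let $\chi\in C_c^\infty(U)$ equal $1$ on an open set $U_0\supset K$. Let $q\in C_c^\infty(U\setminus K)$ be nonnegative, and positive on $\operatorname{supp}\chi\setminus U_0$.

The compact sets $K^\pm=\bigcup_{0\le t\le t_0}\phi^v_{\pm t}(K)$ intersect only in $K$. We can therefore write $q=q_1+q_2$, with both terms smooth and supported in $U$, where $\operatorname{supp}q_1$ misses $K^-$ and $\operatorname{supp}q_2$ misses $K^+$. Define
$$
\sigma=\int_0^{t_0}\big(q_1\circ\phi^v_{-t}-q_2\circ\phi^v_t\big)\,dt,\qquad\sigma_0=\int_0^{t_0}\chi\circ\phi^v_{-t}\,dt.
$$
On $U$ we have $\partial_v\sigma=q$ and $\partial_v\sigma_0=\chi$. Also, $\sigma=0$ near $K$.

**The extension.** Choose smooth functions $a_1,a_2$ of one variable as follows.

- The function $a_1$ is supported in $[-1,1]$ and equals $C_0w^2$ for $|w|\le\frac12$.
- The function $a_2$ vanishes for $|w|\le\frac12$, has $a_2'>0$ for $\frac12<|w|<1$, and has $a_2'=0$ for $|w|\ge1$.

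For $\Lambda,\delta>0$, put
$$
B(z,t)=\chi(z)\big(a_1(w)+\sigma_0(z)a_2(w)\big),\qquad w=t+\Lambda\sigma(z),
$$
$$
\Psi(z,y)=\psi(z)-\tfrac12C_0y^2+\delta^2B(z,y/\delta).
$$
For fixed $\Lambda$ and small $\delta$, statements (1) and (2) hold. All second derivatives of $B$ are bounded, and
$$
\nabla^2\Psi=\begin{pmatrix}\nabla^2\psi+\delta^2B_{zz}&\delta B_{zt}\\ \delta B_{zt}^\top&B_{tt}-C_0\end{pmatrix}. \tag{4.8}
$$

**The gap.** Let $\ell(z)$ be the lowest eigenvalue of $\nabla^2\psi$. Since $1\le C_0+\ell\le2C_0-1$, the set
$$\Sigma=\{(z,t):B_{tt}=C_0+\ell(z)\}$$
is a compact subset of $\operatorname{supp}\chi\times\mathbb R$. We claim that $\partial_vB_t>0$ on $\Sigma$ when $\Lambda$ is large.

If $z\notin U_0$, then $\partial_vB_t=\Lambda(C_0+\ell)q+O(1)$, where the error is independent of $\Lambda$ and $q$ is bounded below. If $z\in U_0$, then
$$\partial_vB_t=\Lambda(C_0+\ell)q+a_2'(w).$$
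In this case $\frac12<|w|<1$, since otherwise $B_{tt}\in\{0,2C_0\}$. Hence $a_2'(w)>0$, which proves the claim. Fix such a $\Lambda$.

Take a compact neighborhood $\Sigma'\subset U\times\mathbb R$ of $\Sigma$ on which $\partial_vB_t>0$. Outside $\Sigma'$, the matrix (4.8) has a uniform lowest gap at $\delta=0$. Indeed, $|B_{tt}-C_0-\ell|$ is bounded below there, and $B_{tt}-C_0>\ell$ is possible only for $z\in\operatorname{supp}\chi$, where $\ell$ is uniformly simple. This gap persists for small $\delta$.

On $\Sigma'$, the upper left block has a simple lowest eigenvalue with eigenvector $v+O(\delta^2)$. For small $\delta$, this vector is not orthogonal to $B_{zt}$. Suppose that the lowest eigenvalue of (4.8) were multiple. It would then have an eigenvector with last coordinate zero. This would be a lowest eigenvector of the block and orthogonal to $B_{zt}$, a contradiction. Compactness of $\Sigma'$ proves (3). ∎

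### 4.4. Proof of Theorem 6

*The potential.* Apply Lemma 9 to the data of Lemma 8, and identify $\mathbb R^m$ with $\{y=0\}$. Multiply $\psi_\eta-\psi_0$ by a cutoff in $z$ that equals $1$ near $M_0$. Add this function and its reflection under $z\mapsto-z$ to $\Psi$, and call the result $\Psi_\eta$. The change is $O(\eta)$ in every $C^r$ norm, so the uniform gap persists for small $\eta$.

Fix $y_0>1+\max_K|z|$. Choose a smooth concave function $w$ that vanishes on $(-\infty,y_0]$ and is affine for large $y$, such that $y+w'(y)$ has exactly three zeros, all simple. For small $\eta>0$, define
$$
V(z,y)=\tfrac12(|z|^2+y^2)+\eta\Psi_\eta(z,y)+w(y).
$$
This function is coercive and has a bounded Hessian. The embedding in the theorem is the one with image $M_0$.

*Statements (1) and (2).* On $\{y\le y_0\}$ we have $H=I+\eta\nabla^2\Psi_\eta$, and the only critical point is $0$. On $\{y\ge y_0\}$, the potential is the sum of a strongly convex function of $z$ and the function $\frac12(1-\eta C_0)y^2+w(y)$. This gives exactly one saddle point and one further minimum.

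Since $w''\le0$, Lemma 9(2) shows that the $y$-direction is the lowest eigendirection on $\{y\ge y_0\}$, with gap at least $\eta/4$. The bounds in (2) follow for small $\eta$.

*Statement (3).* Near $\pm M_0$, the lowest eigenvector has no $y$-component. Lemma 7 and evenness give the asserted identity for $F$.

At $\eta=0$, the normal directions of $M_0$ are the direction $\vartheta$, the normal directions in Lemma 7, and the direction $y$. The normal linearization is block triangular, and each diagonal block contracts at rate at least $1$. Tangential rates are at most $\frac12$.

On the ball of radius $y_0$, we have $F=F_\eta[\Psi_\eta]\to F_0[\Psi]$ in $C^2$, while $\pm M_0$ and their flows stay fixed. Hence $\pm M_0$ are normally hyperbolic attractors for small $\eta$. Their basin $\mathcal B$ contains a neighborhood of $\mathcal A$ independent of $\eta$.

*Statement (4).* The origin is a hyperbolic equilibrium with one unstable direction. Compact pieces of its unstable curve depend continuously on $\eta$. By Lemmas 8 and 9, both branches enter the neighborhood just described. The Hartman–Grobman theorem then shows that every point near $0$ lies either on the local stable hypersurface or in the open set $\mathcal B$.

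*Statement (5).* Near $0$, condition (3.1) holds for some $s$. Let $\Phi=\frac12|g|^2-sV$. By Theorem 2(1), $\Phi>\Phi(0)$ on the local stable hypersurface, except at $0$. Hence, for small $r$ and then small $\epsilon'>0$, the compact set
$$
Y=\{x:r\le|x|\le2r,\ \Phi(x)\le\Phi(0)+\epsilon'\}
$$
lies in $\mathcal B$. Take $\mathcal U=\{|x|<r,\ \Phi<\Phi(0)+\epsilon'\}$.

The closed ball of radius $r$ contains no saddle point. By Theorem 2(2) and its proof, an IPM sequence from $\mathcal U$ leaves this ball without increasing $\Phi$. Its steps are shorter than $r$ for large $\rho$, so it enters $Y$.

We finish with the Lyapunov argument of [10]. By the converse Lyapunov theorem [16], there is a smooth proper function $L:\mathcal B\to[0,\infty)$ that vanishes exactly on $\mathcal A$ and satisfies $\langle\nabla L,F\rangle<0$ elsewhere. Choose $0<2c_1<c_2$ with $\{L\le2c_1\}\subset\mathcal N$ and $Y\subset\{L\le c_2\}$.

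On the compact set $\{L\le c_2\}$, the field $F$ has no zeros, and Lemma 1 gives $\tau p=F+O(|p|)$. Thus, uniformly as $\rho\to\infty$,
$$
|p|\to0,\qquad\frac p{|p|}=\frac F{|F|}+o(1),\qquad b\rho|p|^{b-1}\ge\tfrac12\min_{\{L\le c_2\}}|F|.
$$
For fixed large $\rho$, every step from $\{c_1\le L\le c_2\}$ therefore decreases $L$ by at least a fixed positive amount. Every step from $\{L\le c_1\}$ ends in $\{L\le2c_1\}$. So the sequence enters $\{L\le2c_1\}$ and never leaves it. ∎

### 4.5. Generalization to High Index Saddle Points

For $k\ge2$, use the potential $V(x)-\frac12|x'|^2$ with $x'\in\mathbb R^{k-1}$. Its $k$ lowest eigenvalues are $\lambda_1(x)$ and $k-1$ copies of $-1$. They are uniformly separated at each point from the next eigenvalue, $\lambda_2(x)$. The index-$k$ saddle dynamics is the product of the dynamics of $V$ with $\dot x'=-x'$.

The origin now has index $k-1$, and there is exactly one saddle point of index $k$. The proofs of statements (3)–(5) apply unchanged. Thus the upward search from index $k-1$ to index $k$ can be trapped in the same arbitrary flows.

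## 5. Conclusion

Separation of two eigenvalue bands makes saddle dynamics a gradient flow. It gives IPM a convergence theory that includes searches from local minima. For the cubic penalty, it also gives an $O(\epsilon^{-3/2})$ iteration bound without nondegeneracy. A gap at each point is not enough: with an arbitrarily small band overlap, a double-well potential can trap the search in any prescribed flow without equilibria.

Both results concern exact eigenvectors and exact subproblem solutions. The examples of Section 4 have high dimension and a small pointwise gap. We do not know the least dimension in which chaotic trapping occurs, or whether it occurs for Allen–Cahn or Cahn–Hilliard energies.
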